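# An Elastic Sieving Technique with Bounded Subproblem Size for Structured Sparse Optimization Problems, with Application to Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sieving (AS) technique of Yuan, Chang, Sun and Toh minimizes $f(x)+\lambda p(Bx)$ through a sequence of reduced problems. It terminates finitely, but its reduced problems can grow to full size. In this paper, we propose an elastic sieving (ES) technique for the case where $p$ is a weighted sum of $m$ Euclidean norms and $B$ is arbitrary. Suppose that some dual solution has only $M$ blocks within relative distance $\eta$ of their bounds. Then ES reaches accuracy $\epsilon$ in polylogarithmically many rounds, releases at most $2M$ blocks, and solves $\tilde O(m^{1/3}/\eta)$ subproblems in total. For quadratic $f$, one matrix factorization reduces each subproblem to the released blocks. No condition number enters these bounds. For randomly perturbed weights, we bound $M$ by the sparsity of the solution. We also show that the original AS technique needs at most $\operatorname{rank}(B)+1$ rounds, and that this is sharp.

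**Keywords:** Adaptive sieving, structured sparsity, iteration complexity, average-case analysis, convex clustering.

**AMS subject classification:** 90C06, 90C25, 90C60

## 1 Introduction and Related Work

Clustering describes a large data set by a few centers, so it is natural to ask for algorithms whose hard subproblems are as small as that description. Convex clustering [11] is a good setting for this question. For data points $A_1,\dots,A_N\in\mathbb R^d$ and a graph $\mathcal E$ with weights $w_{kl}>0$, it solves
$$\min_{X\in\mathbb R^{d\times N}}\ \frac12\sum_{k=1}^N\|X_k-A_k\|^2+\lambda\sum_{(k,l)\in\mathcal E}w_{kl}\|X_k-X_l\|.\tag{1}$$
On a nearest neighbor graph with pronounced clusters, few of the differences $X_k-X_l$ are nonzero at the solution. The model is an instance of
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda p(Bx),\qquad \lambda p(y)=\sum_{j=1}^m\omega_j\|y_j\|,\tag{2}$$
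where $f$ is convex and twice continuously differentiable, $\omega_j>0$, and $y_1,\dots,y_m$ are the blocks of $y$. Scalar blocks are allowed, so (2) also contains the lasso, the fused lasso and the clustered lasso.

Yuan, Chang, Sun and Toh [18] introduced the adaptive sieving (AS) technique and an enhanced version (EAS) for such problems. Both impose $(Bx)_j=0$ on an index set $I$, solve the reduced problem, recover a multiplier from an auxiliary convex program, and release the violated indices from $I$. The main result [18, Theorems 2 and 4] is that a prescribed KKT residual is reached after finitely many rounds. Its proof gives at most $m+1$ rounds and no bound on the size of the reduced problems. The authors point out that every index may be released, and they raise the question of average-case complexity. Later work on sieving for sparse solutions [19] and for overlapping groups [2] also rests on the finiteness of the index set.

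Related methods have quantitative guarantees of other kinds. The working set method of Johnson and Guestrin [12] decreases a duality gap by a prescribed factor in each round, using a strongly convex objective. The dual of (2) is not strongly convex when the rows of $B$ are dependent. Clarkson's algorithm [7] bounds its subproblems by the number of unknowns, and the dual of (2) can have of the order of $m$ unknowns. Among methods that treat the whole problem, interior point methods for sums of norms use $\tilde O(\sqrt m)$ Newton systems [17]. Reweighted least squares methods [5, 10] lower $\sqrt m$ to $m^{1/3}$, but their cost grows as a power of $1/\epsilon$.

Our idea is to make the constraints on $I$ elastic and to tighten them gradually. In the dual, the released blocks keep their exact constraints, while the other blocks pay an exponential penalty whose scale follows the current error. A block that has slack at a dual solution can then rarely come close to its bound, so few such blocks are released.

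Our contributions are the following.

- We sharpen the theorem of [18] for the unmodified AS and EAS techniques. They stop within $\operatorname{rank}(B)+1$ rounds, and this bound is attained (Theorem 1).
- We propose the ES technique. It reaches the same KKT accuracy in polylogarithmically many rounds. It releases at most $(1+\zeta)M$ indices for any chosen $\zeta\in(0,1]$, without knowing $M$ (Theorem 2).
- All rounds together need $\tilde O(m^{1/3}/(\eta\zeta))$ inexact subproblem solves, by any solver, and no other auxiliary program (Theorem 3).
- We prove average-case bounds for ES in which only the weights are random, while $f$ and $B$ are arbitrary (Theorem 4).

Several tools come from earlier work. Exponential penalty paths are classical [9]. Moving a feasible dual point toward the subproblem solution is a device of [12]. Our inner loop combines box-constrained Newton steps [8] with width reduction [6], using a weight update and an energy argument adapted from Ene and Vladu [10]. See [1, 4] for related high-accuracy methods for smooth objectives. The new ingredient is the sieving scheme, together with the bound on the number of indices that it releases.

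Section 2 develops and analyzes the technique. Section 3 specializes it to convex clustering, and Section 4 concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The matrix $B_j$ is the $j$-th block row of $B$, and $B_I$ consists of the block rows in $I$. The conjugate of $f$ is $f^*$, and $K^\dagger$ is the pseudoinverse of $K$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of the logarithm $L$ defined in (5).

## 2 An Elastic Sieving Technique for Structured Sparsity

As in [18], accuracy is measured by the KKT residual
$$R_\lambda(x,y,z)=\big(\nabla f(x)+B^Tz,\ \ y-\operatorname{Prox}_{\lambda p}(y+z),\ \ Bx-y\big).$$
In the scaled multipliers $v_j=z_j/\omega_j$, the dual of (2) is
$$\min_v\ D(v):=f^*\Big(-\sum_{j}\omega_jB_j^Tv_j\Big)\quad\text{s.t.}\quad\|v_j\|\le1,\ j\in[m].\tag{3}$$
We use one standing assumption.

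**Assumption 1.** The solution set of (2) is nonempty and compact, and a finite number $\Delta>0$ with $f(0)-\inf f\le\Delta$ is known.

For a nonnegative loss, any positive $\Delta\ge f(0)$ will do. By Fenchel duality, (3) has a solution and its value is $D^*=-\min F$. The definition of $f^*$ gives
$$D(v)\ge-f(0)\ \text{ for all }v,\qquad D(0)\le\Delta-f(0).\tag{4}$$

For $\eta\in(0,1/2]$, define the number of nearly active blocks by
$$M_\eta:=\min_{v^*\text{ solves (3)}}\big|\{j:\|v_j^*\|>1-\eta\}\big|.$$
This number is defined for every instance. It is at least the number of nonzero blocks of $Bx^*$ for any solution $x^*$. If $x^*$ has a strictly complementary multiplier, the two numbers agree for all small $\eta$.

We address four questions.

- Q1: How does the AS technique behave in the worst case?
- Q2: Can a sieving technique stop after few rounds while releasing only $O(M_\eta)$ indices?
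- Q3: Can its multipliers be recovered without solving a nonsmooth problem of full size?
- Q4: How large is $M_\eta$ on average?

### 2.1 The Worst Case of the AS Technique

We first recall how [18] recovers a multiplier. After the reduced problem is solved, the stationarity equation confines $z_I$ to an affine set parallel to $\operatorname{Null}(B_I^T)$. AS takes a point of this set nearest to $C_I=\{z_I:\|z_j\|\le\omega_j,\ j\in I\}$ and releases $J=\{j\in I:\|z_j\|>\omega_j\}$. It stops at the latest when $J=\emptyset$. EAS only adds a stopping test. Here and below, indices refer to whole blocks.

**Theorem 1.**

(a) *Started from $I^0$, AS and EAS stop within $\operatorname{rank}(B_{I^0})+1$ rounds, also when the reduced problems are solved inexactly. This bound is attained.*

(b) *For all $k,l\ge1$ there is an instance with $m=k+2l-1$ and $M_{1/2}\le k+1$ on which AS takes $k+1$ rounds and releases all $m$ indices. Here AS starts from $[m]$ and uses exact solves and a tolerance below $1/2$.*

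*Proof.* The vector $e=z_I-\Pi_{C_I}(z_I)$ is the gradient of half the squared distance to $C_I$. By the choice of $z_I$, it is orthogonal to $\operatorname{Null}(B_I^T)$, so $e=B_Ih$ for some $h$. The nonzero blocks of $e$ are exactly those in $J$. If $J\ne\emptyset$, then $B_{I\setminus J}h=0$ and $B_Ih\neq0$. Thus the rank drops in every round but the last, which proves the bound.

To attain it, let $B$ be the identity of order $k$, let $\omega_j=1$, and let $f(x)=\frac12x^TQx-2(k+1)^2x_1$ with $Q=\operatorname{tridiag}(-1,2,-1)$. When $1,\dots,i$ have been released, the reduced solution is
$$x_j=(i+1-j)\Big(\frac{2(k+1)^2}{i+1}-\frac j2\Big)\ge2,\qquad j\le i.$$
For $0\le i<k$, only the index $i+1$ is violated, and its violation is at least $1$. Hence there are $k+1$ rounds. The multiplier is unique, so EAS behaves in the same way.

Next consider (1) on a path with $2l$ vertices and $d=1$. The first $l$ data points equal $-1$ and the others equal $1$. Let $\omega_j=1/2$, except that the middle edge has $\omega_l=1/4$. The first reduced solution is $0$. Its multiplier has $|z_j|=\min(j,2l-j)\ge1$, so every edge is released. The true solution equals $\mp(1-\frac1{4l})$ on the two halves and has $|z_j|=\min(j,2l-j)/(4l)$. Hence $M_{1/2}=1$. The direct sum of the two examples proves (b). ∎

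**Remark 1.** The proof of the bound in (a) applies to every block separable convex $p$ for which the steps of AS are defined. For (1), the rank drops by multiples of $d$, so there are at most $N$ rounds rather than $|\mathcal E|+1$. This parallels the refinement argument for cut pursuit [15].

### 2.2 A Dimension Reduction Technique Based on Elastic Constraints

We replace the constraints $B_jx=0$, $j\in I$, by quadratic terms. For numbers $\beta_j>0$ and vectors $b_j$, the *elastic problem* is
$$\min_x\ f(x)+\sum_{j\in I}\frac{\beta_j}2\|\omega_jB_jx-b_j\|^2+\sum_{j\notin I}\omega_j\|B_jx\|.\tag{EP}$$
Only the released blocks are nonsmooth. Let $D_I(v)=D(v)$ if $\|v_j\|\le1$ for all $j\notin I$, and $D_I(v)=+\infty$ otherwise. The dual of (EP) is
$$\min_v\ D_I(v)+\sum_{j\in I}\Big(\frac{\|v_j\|^2}{2\beta_j}+\langle b_j,v_j\rangle\Big).\tag{ED}$$
The two optimal values sum to zero. To *solve (EP) to accuracy* $\tau$ means to find $x$ and $v$ whose objective values sum to at most $\tau$. As in any test based on a duality gap, we assume that $D$ can be evaluated.

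Suppose that $f$ is quadratic, as it is in all the models named in Section 1. Up to a constant, the smooth part of (EP) is $\frac12\langle x,Kx\rangle-\langle c,x\rangle$, where
$$K=\nabla^2f+\sum_{j\in I}\beta_j\omega_j^2B_j^TB_j .$$
Minimizing (ED) over $v_I$ gives the conjugate of this smooth part. With $q=c-\sum_{j\notin I}\omega_jB_j^Tv_j$, we are left with
$$\min_{(v_j)_{j\notin I}}\ \tfrac12\langle q,K^\dagger q\rangle\quad\text{s.t.}\quad q\in\operatorname{Range}(K),\quad\|v_j\|\le1\ \ (j\notin I).\tag{RP}$$
The eliminated blocks are $v_j=\beta_j(\omega_jB_jK^\dagger q-b_j)$. Thus one factorization of $K$ turns the elastic problem into a problem in the released blocks alone.

### 2.3 The Sieving Procedure for a Fixed $\lambda>0$

Fix $\epsilon>0$, $\eta\in(0,1/2]$ and $\zeta\in(0,1]$, and set
$$\Gamma=\max\Big\{100,\,m,\,\frac1\eta,\,\frac1\zeta,\,\frac\Delta\epsilon\Big\},\qquad L=\lceil3\ln\Gamma\rceil,\qquad T=8L^2,\qquad r=\frac{128LT}{\eta\zeta}.\tag{5}$$
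Since $1024L^3\le\Gamma^4$, we have $r\le\Gamma^6$. The penalty function and its scales are
$$g(u)=\exp\big(r(\|u\|^2-1)\big),\qquad s_i=\Delta\Big(1-\frac1{2L}\Big)^i.$$
Note that $\Delta e^{-8L}\le s_T\le\Delta\Gamma^{-12}$. In round $i$, with index set $I^i$, we work with the convex function
$$H_i(v)=D_{I^i}(v)+s_i\sum_{j\in I^i}g(v_j).$$
Section 2.4 shows how to minimize it by solving elastic problems.

**Algorithm 1** (Elastic sieving for (2)).

**Initialization:** $I^0=[m]$ and $\bar v^0=0$.

**For** $i=0,\dots,T-1$:

1. Find $v^i$ with $H_i(v^i)\le\inf H_i+s_i/r$.
2. Release $J^i=\{j\in I^i:\|v^i_j\|^2>1-1/r\}$, that is, set $I^{i+1}=I^i\setminus J^i$.
3. Set $\bar v^{i+1}=(1-1/L)\,\bar v^i+v^i/L$.

**Output:** Solve (EP) with $I=I^T$, $\beta_j=2m/\epsilon$ and $b_j=0$ to accuracy $\epsilon/4$. Return its primal point $x$, together with $y=Bx$ and $z_j=\omega_j\bar v_j^T$.

In $I^T$ and $\bar v^T$, the superscript is the round number. The following theorem answers Q2.

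**Theorem 2.** *Under Assumption 1, Algorithm 1 has the following properties.*

(a) *Its $T=O(\log^2\Gamma)$ rounds release at most $(1+\zeta)M_\eta$ indices in total.*

(b) *The point $\bar v^T$ is feasible for (3), and $F(x)+D(\bar v^T)\le\epsilon$. Moreover, every solution $x^*$ of (2) satisfies $\sum_{j\in I^T}\omega_j\|B_jx^*\|<\epsilon$.*

(c) *Let $L_f\ge1$ be a Lipschitz constant of $\nabla f$ on the set of points within distance $1$ of $\{F\le\min F+1\}$. If $\epsilon=\epsilon_0^2/(2L_f)$ with $\epsilon_0\in(0,1]$, then $\|R_\lambda(x,y,z)\|\le\epsilon_0$.*

*Proof.* Let $v^*$ attain $M=M_\eta$, and put $\bar M=M+1$. Call $j$ *slack* if $\|v_j^*\|\le1-\eta$. We have $g(v_j^*)\le e^{-r\eta}\le1/(2m)$ for slack indices and $g(v_j^*)\le1$ for the others. Hence
$$H_i(v^*)\le D^*+(M+\tfrac12)s_i,\qquad H_i(v^i)\le D^*+\bar Ms_i.\tag{6}$$

*The invariant.* We show by induction that
$$\bar v^i\text{ is feasible for (3)},\qquad\|\bar v_j^i\|^2\le1-\frac1r\ \ (j\in I^i),\qquad D(\bar v^i)\le D^*+2\bar Ms_i.\tag{7}$$
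For $i=0$ this follows from (4). Assume (7), and let $\ell\ge0$ be the smallest nonnegative number with $\|v_j^i\|^2\le1+\ell/r$ for all $j\in I^i$. By convexity of $\|\cdot\|^2$, the point $(\ell\bar v^i+v^i)/(\ell+1)$ is feasible for (3). Therefore $(\ell+1)D^*\le\ell D(\bar v^i)+D(v^i)$, which gives
$$D(v^i)\ge D^*-2\ell\bar Ms_i.\tag{8}$$
If $\ell>0$, one of the penalty terms in $H_i(v^i)$ equals $s_ie^\ell$. Then (6) and (8) yield
$$e^\ell\le(2\ell+1)\bar M\le2e^{\ell/2}\bar M.$$
In every case, $\ell\le2\ln(2\Gamma+2)\le L-1$.

For $j\in I^i$ we now obtain
$$\|\bar v_j^{i+1}\|^2\le\Big(1-\frac1L\Big)\Big(1-\frac1r\Big)+\frac1L\Big(1+\frac{L-1}r\Big)=1.$$
For $j\notin I^i$, both $\bar v^i_j$ and $v^i_j$ lie in the unit ball. For $j\in I^{i+1}$, both have squared norm at most $1-1/r$. Finally, by (6),
$$D(\bar v^{i+1})-D^*\le\Big(1-\frac1L\Big)2\bar Ms_i+\frac{\bar Ms_i}L=2\bar Ms_{i+1}.$$
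This proves (7).

*Part (a).* Let $n_i$ be the number of slack indices in $J^i$. Put $\theta=4/(r\eta)\le1/10$ and $v'=(1-\theta)v^i+\theta v^*$. A slack index $j\in J^i$ satisfies
$$\|v_j^i\|^2-\|v_j^*\|^2\ge\eta-1/r\ge\eta/2,$$
so $\|v'_j\|^2\le\|v_j^i\|^2-2/r$. Since $g(v_j^i)>1/e$, it follows that
$$g(v_j')\le e^{-2}g(v_j^i)\le(1-\theta)g(v_j^i)-\tfrac14.$$
We use this bound for these $n_i$ terms of $H_i$ and convexity for the remaining terms. This gives
$$H_i(v^i)-\frac{s_i}r\le H_i(v')\le H_i(v^i)+\theta\big(H_i(v^*)-H_i(v^i)\big)-\frac{n_is_i}4.$$
By (6) and (8), $H_i(v^*)-H_i(v^i)\le2L\bar Ms_i$. Therefore
$$n_i\le\frac4r+8\theta L\bar M\le\frac{\zeta(M+2)}{4T}.$$
The total number of released slack indices is thus an integer not exceeding $\zeta(M+2)/4$. It is $0$ if $M=0$, and at most $\zeta M$ otherwise. Only $M$ indices are not slack, so (a) follows.

*Part (b).* Write $\bar v=\bar v^T$. By (7) and $\Delta\le\Gamma\epsilon$,
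$$D(\bar v)-D^*\le4\Gamma s_T\le4\epsilon\Gamma^{-10}.$$
For any solution $x^*$, the Fenchel–Young inequality gives
$$D(\bar v)\ge-f(x^*)-\sum_j\omega_j\langle\bar v_j,B_jx^*\rangle\ge D^*+\sum_j\omega_j\|B_jx^*\|\,(1-\|\bar v_j\|).$$
All terms of the last sum are nonnegative, and $1-\|\bar v_j\|\ge1/(2r)$ on $I^T$. Hence
$$P:=\sum_{j\in I^T}\omega_j\|B_jx^*\|\le8r\epsilon\Gamma^{-10}\le8\epsilon\Gamma^{-4}<\epsilon.$$

Let $E$ be the objective of the last elastic problem. The inequality $t\le mt^2/\epsilon+\epsilon/(4m)$ gives $F\le E+\epsilon/4$. Also,
$$E(x)\le E(x^*)+\frac\epsilon4\le\min F+\frac{mP^2}\epsilon+\frac\epsilon4.$$
Consequently $F(x)+D(\bar v)\le\epsilon/2+64\epsilon\Gamma^{-7}+4\epsilon\Gamma^{-10}\le\epsilon$.

*Part (c).* The constant $L_f$ exists because the level sets of $F$ are compact. The duality gap is the sum of the nonnegative numbers
$$G_1=f(x)+f^*(-B^Tz)+\langle B^Tz,x\rangle,\qquad G_2=\lambda p(y)-\langle z,y\rangle.$$
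Let $e=\nabla f(x)+B^Tz$. If $e\ne0$, testing the supremum that defines $f^*$ at $x-te/\|e\|$ gives $G_1\ge t\|e\|-L_ft^2/2$ for $t\in[0,1]$. Since $G_1\le1/2$, the choice $t=1$ shows that $\|e\|\le L_f$. The choice $t=\|e\|/L_f$ then gives $\|e\|^2\le2L_fG_1$.

Next let $\hat y=\operatorname{Prox}_{\lambda p}(y+z)$. As in [3], the subgradient inequality at $\hat y$ and the feasibility of $\bar v$ give
$$\lambda p(y)\ge\lambda p(\hat y)+\langle y+z-\hat y,\,y-\hat y\rangle\ge\langle z,y\rangle+\|y-\hat y\|^2.$$
Thus $\|R_\lambda(x,y,z)\|^2\le2L_f(G_1+G_2)\le\epsilon_0^2$. ∎

**Remark 2.** Two consequences are worth recording.

1. Suppose that $\epsilon$ is at most the smallest nonzero value of $\omega_j\|B_jx^*\|$ for some solution $x^*$. Then $B_{I^T}x^*=0$ by (b). The reduced problem of [18] for the index set $I^T$ therefore solves (2) exactly.
2. If $\zeta<4/(M_\eta+2)$, the proof shows that no slack index is ever released.

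### 2.4 A Reweighting Algorithm for Recovering the Dual Variables

It remains to carry out Step 1 of Algorithm 1. The basic task is to find a descent direction whose blocks in $I$ are all bounded, while using only quadratic penalties on those blocks.

Let $\Theta$ be a closed convex function that is bounded below and has $\Theta(0)=0$. For positive weights $\varrho=(\varrho_j)_{j\in I}$, define
$$\Theta_\varrho(h)=\Theta(h)+\sum_{j\in I}\varrho_j\|h_j\|^2,\qquad a(\varrho)=-\inf\Theta_\varrho\ge0.$$
Write $|h|_I=\max_{j\in I}\|h_j\|$, with $|h|_\emptyset=0$. Put $n_*=\lceil6m^{1/3}\log_2(2m)\rceil$ and $\tau=1/(6n_*)$.

**Algorithm 2** (Reweighting).

**Initialization:** $\varrho_j=1/(8m)$ for $j\in I$.

**Repeat** $n_*$ times:

1. Find $h$ with $\hat a:=-\Theta_\varrho(h)\ge a(\varrho)-\tau$. If $\hat a<1/3$, report failure.
2. Record $\hat h=h/(3\hat a)$. For every $j\in I$ with $\|\hat h_j\|>5$, multiply $\varrho_j$ by $2\|\hat h_j\|^2/25$.

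**Output:** Let $\bar h$ be the average of the recorded vectors with $|\hat h|_I\le5m^{1/3}$. Return $\bar h$ if it exists and $|\bar h|_I\le6$. Otherwise report failure.

**Lemma 1.** *A returned vector satisfies $\Theta(\bar h)\le-1/3$. If some $h^*$ has $\Theta(h^*)\le-1$ and $|h^*|_I\le1$, then Algorithm 2 does not fail.*

*Proof.* Since $3\hat a\ge1$, convexity gives $\Theta(\hat h)\le\Theta(h)/(3\hat a)\le-1/3$. Averaging proves the first claim.

Now suppose that $h^*$ exists, so that $a(\varrho)\ge1-\|\varrho\|_1$ for all $\varrho$. We show by induction that the total increase of $\|\varrho\|_1$ never exceeds $1/8$. Consider a step from $\varrho$ to $\varrho'$, and write
$$a=a(\varrho),\qquad a'=a(\varrho'),\qquad\delta_j=\varrho'_j-\varrho_j,\qquad\delta=\sum_j\delta_j.$$
By the induction hypothesis, $\|\varrho\|_1\le1/4$. Hence $a\ge3/4$ and $\hat a\ge2a/3\ge1/2$, so the step does not fail.

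For any $h'$, evaluating $\Theta_\varrho$ at the midpoint of $h$ and $h'$ shows that
$$\Theta_\varrho(h')\ge-a-\tau+\frac12\sum_{j\in I}\varrho_j\|h'_j-h_j\|^2.$$
For each updated index,
$$\min_{h'_j}\Big\{\frac{\varrho_j}2\|h'_j-h_j\|^2+\delta_j\|h'_j\|^2\Big\}\ge\frac{\varrho_j\delta_j}{2\varrho'_j}\|h_j\|^2=\frac{225}4\hat a^2\delta_j\ge25a^2\delta_j.$$
Together these inequalities give
$$0\le a'\le a+\tau-25a^2\delta.$$
In particular $\delta\le1/4$, so $a'\ge1/2$. Since also $a'\le a$,
$$\frac1{a'}-\frac1a\ge\frac{a-a'}{a^2}\ge25\delta-2\tau.$$
Summing over the steps taken so far bounds the total increase by $(2+2n_*\tau)/25<1/8$. This completes the induction.

A step with $|\hat h|_I>5m^{1/3}$ increases $\|\varrho\|_1$ by at least $(2m^{2/3}-1)/(8m)\ge m^{-1/3}/8$. There are thus at most $m^{1/3}$ such steps, and at least $5m^{1/3}\log_2(2m)$ vectors are averaged. Each update at least doubles $\varrho_j$, which stays at most $1/4$. So for each $j$, at most $\log_2(2m)$ recorded vectors have $\|\hat h_j\|>5$. These contribute at most $1$ to the norm of $\bar h_j$, and the others contribute at most $5$. ∎

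We can now answer Q3.

**Theorem 3.** *Algorithm 1 can be carried out deterministically by solving*
$$O\Big(\frac{m^{1/3}\log^7\Gamma}{\eta\zeta}\Big)$$
*elastic problems, each to accuracy $\Delta\Gamma^{-34}$ and each with at most $(1+\zeta)M_\eta$ released blocks.*

*Proof.* Fix a round and drop the index $i$. By (4), $H(0)-\inf H\le\Delta+s\le2\Delta$. Moreover, $H(v)\le H(0)$ implies
$$g(v_j)\le\Delta/s+1\le e^{8L}+1\le e^{3r},\qquad j\in I.$$
Hence $|v|_I\le2$ on this level set, and $H$ has a minimizer $\hat v$.

For a point $v$ in the level set and a number $\nu>0$, define
$$\Theta(h)=\frac1\nu\Big[D_I(v+4h)-D_I(v)+sr\sum_{j\in I}g(v_j)\big(\|v_j+4h_j\|^2-\|v_j\|^2\big)\Big].\tag{9}$$
In the variable $v+4h$, the function $\nu\Theta_\varrho$ is the objective of a problem (ED), up to a constant. Each step of Algorithm 2 is therefore one elastic problem, solved to accuracy $\nu\tau$.

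*A failure certifies a small error.* The inequality $e^t\ge1+t$ gives $\nu\Theta(h)\le H(v+4h)-H(v)$. If $H(v)-H(\hat v)\ge\nu$, then $h^*=(\hat v-v)/4$ meets the hypothesis of Lemma 1. A failure thus implies $H(v)-H(\hat v)<\nu$.

*A success gives descent.* Let $u=4\bar h$ and $\theta=1/(120r)$, so that $|u|_I\le24$. For $j\in I$, the number $t_j=r(\|v_j+\theta u_j\|^2-\|v_j\|^2)$ satisfies $|t_j|\le5r\theta\|u_j\|\le1$. Hence
$$e^{t_j}-1\le t_j+t_j^2\le r\big(2\theta\langle v_j,u_j\rangle+26r\theta^2\|u_j\|^2\big)\le\theta r\big(\|v_j+u_j\|^2-\|v_j\|^2\big).$$
Since $g(v_j+\theta u_j)=g(v_j)e^{t_j}$ and $D_I$ is convex,
$$H(v+\theta u)\le H(v)+\theta\nu\,\Theta(\bar h)\le H(v)-\frac\nu{360r}.$$

*The count.* Start from $v=0$ and $\nu=\Delta$, and call Algorithm 2 repeatedly. After a success, replace $v$ by $v+\theta u$. After a failure, stop if $\nu\le s/r$, and halve $\nu$ otherwise. The final $v$ meets the requirement of Step 1 of Algorithm 1.

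Throughout, $H(v)-H(\hat v)\le2\nu$. Each value of $\nu$ therefore takes at most $720r+1$ calls, and there are $O(\log(r\Delta/s))=O(L)$ values. Over all rounds, the number of elastic problems is $O(TrLn_*)=O(m^{1/3}L^7/(\eta\zeta))$.

The requested accuracy is never smaller than $s_T/(12rn_*)$. This is at least $\Delta\Gamma^{-34}$, because $e^{8L}\le\Gamma^{26}$, $r\le\Gamma^6$ and $12n_*\le\Gamma^2$. The bound on the released blocks is Theorem 2(a). ∎

**Remark 3.** We add two comments on the cost.

1. For quadratic $f$ and $\zeta=1$, the work consists of $\tilde O(m^{1/3}/\eta)$ factorizations and as many problems (RP) with at most $2M_\eta$ blocks. The count does not involve the spectrum of $\nabla^2f$ or of $B$, or the smallest nonzero block of $Bx^*$.
2. For general $f$, (EP) has few nonsmooth terms but still $n$ variables. If $Q\preceq\nabla^2f\preceq\kappa Q$ everywhere for some $Q\succ0$, the reduction to (RP) is available again. The linearization error of $D$ in a direction $u$ then lies between $q(u)/\kappa$ and $q(u)$, where $q(u)=\frac12\|\sum_j\omega_jB_j^Tu_j\|_{Q^{-1}}^2$. Replace $D$ in (9) by the lower quadratic model at $v$, which costs one evaluation of $\nabla f^*$, and take $\theta=\min\{1/(120r),1/\kappa\}$. The same proof gives $\tilde O(m^{1/3}(\kappa+1/(\eta\zeta)))$ elastic problems, all but the last with a quadratic loss.

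### 2.5 An Average-Case Analysis

On a degenerate instance, $M_\eta$ can far exceed the sparsity of the solution. We show that this is unlikely after a random perturbation of the weights, in the spirit of smoothed analysis [16]. Random penalty weights also appear in the randomized lasso [14], and the shifting argument below is in the style of [13].

Fix $f$, $B$ and weights $\bar\omega_j>0$ that satisfy Assumption 1. For $\sigma\in(0,1]$, let
$$\omega_j=\bar\omega_j\exp\big(\sigma(\xi_0+\xi_j)\big),$$
where $\xi_0,\dots,\xi_m$ are independent with density $\frac12e^{-|t|}$. The common variable $\xi_0$ perturbs $\lambda$. Assumption 1 holds for every outcome, since changing the weights changes $F-\inf f$ by a bounded factor. Define
$$S(\omega)=\{j:B_jx^*\ne0\text{ for some solution }x^*\},\qquad k(\omega)=|S(\omega)|.$$

**Theorem 4.** *Run Algorithm 1 with $\zeta=1$ on the perturbed problem.*

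(a) *Let $\bar k\ge0$, $\delta\in(0,1)$ and $\eta=\sigma\delta/(2\bar k+2)$. The algorithm solves $\tilde O((\bar k+1)m^{1/3}/(\sigma\delta))$ elastic problems. The probability that $k(\omega)\le\bar k$ and more than $2k(\omega)$ indices are released is at most $\delta$.*

(b) *Suppose that $B$ has full row rank, and let $\eta=\sigma/2$. The algorithm solves $\tilde O(m^{1/3}/\sigma)$ elastic problems, and the expected number of released indices is at most $2e\,\mathbb E\,k(\omega)$.*

*Proof.* Put $t=-\ln(1-\eta)\le2\eta$. Both parts rest on one observation. Suppose that some weights outside $S(\omega)$ are multiplied by $e^t$. The objective does not decrease anywhere, and it is unchanged on the solution set. Hence the solution set and $S(\omega)$ stay the same. Any old multiplier $z$ still satisfies the KKT conditions, and its scaled blocks have norm at most $1-\eta$ at the modified indices.

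(a) For $S\subseteq[m]$, let $\mathcal A_S$ be the set of $\xi$ with $S(\omega)=S$. It is measurable, because each event $\{j\in S(\omega)\}$ is the projection of a $\sigma$-compact set. Translate $\mathcal A_S$ by adding $t/\sigma$ to $\xi_0$ and subtracting $t/\sigma$ from $\xi_j$ for each $j\in S$. This fixes the weights in $S$ and multiplies all the others by $e^t$. By the observation, the translated set lies in $\mathcal A_S\cap\{M_\eta\le|S|\}$.

Only $|S|+1$ coordinates have moved, so the translated set has probability at least $e^{-(|S|+1)t/\sigma}\,\mathbb P(\mathcal A_S)$. Summing over the disjoint sets $\mathcal A_S$ with $|S|\le\bar k$ gives
$$\mathbb P\big(k(\omega)\le\bar k,\ M_\eta>k(\omega)\big)\le(\bar k+1)t/\sigma\le\delta.$$

(b) The equation $B^Tz=-\nabla f(x^*)$ now determines the dual solution $v^*$ uniquely. Let $\omega^{(j)}$ be $\omega$ with its $j$-th entry multiplied by $e^{-t}$. By the observation, $j\notin S(\omega^{(j)})$ implies $\|v_j^*\|\le1-\eta$. Shifting $\xi_j$ by $t/\sigma\le1$ changes the density by a factor of at most $e$, so
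$$\mathbb P\big(\|v_j^*\|>1-\eta\big)\le\mathbb P\big(j\in S(\omega^{(j)})\big)\le e\,\mathbb P\big(j\in S(\omega)\big).$$
Summing over $j$ gives $\mathbb EM_\eta\le e\,\mathbb Ek(\omega)$.

Both statements now follow from Theorems 2 and 3. ∎

## 3 The Elastic Sieving Technique for Convex Clustering

In model (1), the blocks are the edges $j=(k,l)$, with $\omega_j=\lambda w_{kl}$. We may take $L_f=1$ and, for $A\neq0$, $\Delta=\frac12\|A\|_F^2$. A multiplier is an $\mathbb R^d$-valued flow with capacities $\omega_j$, and $M_\eta$ counts its nearly saturated edges. The number $k(\omega)$ in Theorem 4 is the number of edges between different optimal clusters.

### 3.1 Forming the Reduced Problem

Let $G\in\mathbb R^{N\times m}$ have the column $\omega_j(e_k-e_l)$ for the edge $j=(k,l)$. Let $G_I$ and $G_{I^c}$ be its column submatrices, and let $b$ have the columns $b_j$, $j\in I$. Put
$$K=\mathrm{Id}_N+G_I\operatorname{Diag}(\beta)G_I^T,\qquad C=A+b\operatorname{Diag}(\beta)G_I^T.$$
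Then (RP) becomes
$$\min_{V\in\mathbb R^{d\times|I^c|}}\ \frac12\big\langle V\,G_{I^c}^TK^{-1}G_{I^c},\,V\big\rangle-\big\langle CK^{-1}G_{I^c},\,V\big\rangle\quad\text{s.t.}\quad\|V_j\|\le1,$$
and the primal point is $X=(C-VG_{I^c}^T)K^{-1}$.

For $\zeta=1$, this problem has at most $2dM_\eta$ unknowns. Forming it and recovering $X$ takes at most $2M_\eta+d$ linear systems with the matrix $K$. This matrix is the identity plus a graph Laplacian, and its order is $N$ for every $d$.

### 3.2 A Bound on the Number of Nearly Saturated Edges

If the clusters are well connected, no perturbation is needed to bound $M_\eta$. Take any partition of $[N]$. For a part $\mathcal C$, let $\rho_{\mathcal C}$ be the largest distance of its data points from their mean. Let $\mu_{\mathcal C}$ be the largest total capacity of the edges that leave $\mathcal C$ from a single vertex. Write $\omega(U,U')$ for the total capacity between two vertex sets.

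**Proposition 1.** *Suppose that*
$$\omega(U,\mathcal C\setminus U)\ge2\sqrt d\,(\rho_{\mathcal C}+2\mu_{\mathcal C})\,|U|$$
*for every part $\mathcal C$ and every $U\subset\mathcal C$ with $|U|\le|\mathcal C|/2$. Then $M_{1/2}$ is at most the number of edges between different parts.*

*Proof.* Let $\bar X$ minimize (1) among the matrices that are constant on each part. Its optimality condition provides subgradients $z_j$ on the edges between parts. If $o_k$ is their net outflow at vertex $k$, the demands $q_k=A_k-\bar X_k-o_k$ sum to zero on each part.

Since $\bar X$ is constant on $\mathcal C$, the demand $q_k$ equals $A_k-o_k$ minus the mean of these vectors over $\mathcal C$. Thus $\|q_k\|\le\rho_{\mathcal C}+2\mu_{\mathcal C}$. By the hypothesis and the max-flow min-cut theorem, each of the $d$ coordinates of the demands can be routed inside $\mathcal C$ with capacities $\omega_j/(2\sqrt d)$. The resulting flow satisfies the KKT conditions of (1) at $\bar X$, and it has $\|z_j\|\le\omega_j/2$ on every edge inside a part. ∎

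The proposition requires no separation between the centers.

## 4 Conclusion

We have replaced the finite termination guarantee of adaptive sieving by explicit bounds. The original technique needs at most $\operatorname{rank}(B)+1$ rounds, and it can release every index even when only one is nearly active. The ES technique needs polylogarithmically many rounds and $\tilde O(m^{1/3}/\eta)$ subproblems, and it releases at most twice the number of nearly active indices. Under random weights, this number is controlled by the sparsity of the solution.

The results on ES cover sums of Euclidean norms and losses that are bounded below, whereas [18] is stated for more general regularizers. The size bound counts blocks, so it says little when most edges of the graph join different clusters. Our constants were chosen to keep the proofs short, and we make no claim about practical running times. The average-case complexity of the unmodified AS technique is not settled here.

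## References

[1] D. Adil, B. Bullins and S. Sachdeva, Unifying width-reduced methods for quasi-self-concordant optimization, NeurIPS, 2021.

[2] Y. Bai, C. Poon and J. Liang, Adaptive dimension reduction for overlapping group sparsity, arXiv:2601.20697, 2026.

[3] G. Carlier, Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport, SIAM J. Optim., 33 (2023).

[4] L. Chen and M. Ye, High-accuracy multicommodity flows via iterative refinement, arXiv:2304.11252, 2023.

[5] H. H. Chin, A. Mądry, G. L. Miller and R. Peng, Runtime guarantees for regression problems, ITCS, 2013.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, STOC, 2011.

[7] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM, 42 (1995).

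[8] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, FOCS, 2017.

[9] R. Cominetti and J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Program., 67 (1994).

[10] A. Ene and A. Vladu, Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, ICML, 2019.

[11] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, Clusterpath: an algorithm for clustering using convex fusion penalties, ICML, 2011.

[12] T. B. Johnson and C. Guestrin, A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems, arXiv:1807.08046, 2018.

[13] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, J. Comput. System Sci., 71 (2005).

[14] N. Meinshausen and P. Bühlmann, Stability selection, J. R. Stat. Soc. Ser. B, 72 (2010).

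[15] H. Raguet and L. Landrieu, Cut-pursuit algorithm for regularizing nonsmooth functionals with graph total variation, ICML, 2018.

[16] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM, 51 (2004).

[17] G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of Euclidean norms with applications, SIAM J. Optim., 7 (1997).

[18] Y. Yuan, T.-H. Chang, D. Sun and K.-C. Toh, A dimension reduction technique for large-scale structured sparse optimization problems with application to convex clustering, SIAM J. Optim., 32 (2022), pp. 2294–2318. Theorem numbers refer to arXiv:2108.07462.

[19] Y. Yuan, M. Lin, D. Sun and K.-C. Toh, Adaptive sieving: a dimension reduction technique for sparse optimization problems, Math. Program. Comput., 17 (2025), pp. 585–616.
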